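# How much can added material increase the deflection of a clamped beam?

Claude

*Autonomous unpublished manuscript*

**2020 Mathematics Subject Classification.** 74K10, 74P10, 34B27.

**Keywords.** clamped beam, comparison principle, Braess paradox, doubling measure.

**Abstract**

We ask by what factor the maximal deflection of a clamped beam, under a fixed downward load $f\in L^1(0,1)$, can grow when material is added. No bounds on the thickness are prescribed. The sharp factor is $4/3$ for a uniform load and is larger for every other load. We compute it exactly for $f=-x^j$, $j\ge0$. For arbitrary $f$ we determine it to within 21%, and we show that it is finite precisely when $x(1-x)|f(x)|\,dx$ is a doubling measure.

## 1 Introduction

The deflection $y$ of a clamped beam of thickness $u$ solves

$$(bu^3y'')''=f\quad\text{in }]0,1[,\tag{1.1}$$
$$y(0)=y(1)=y'(0)=y'(1)=0.\tag{1.2}$$

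Here $b>0$ is a constant, and the load $f\in L^1(0,1)$ satisfies $f\le0$, $f\not\equiv0$, and does not depend on $u$. A thickness is any positive $u\in L^\infty(0,1)$ with $u^{-3}\in L^1(0,1)$.

Sprekels and Tiba [10] minimize the weight of a beam under the constraint $y\ge-r$. For simply supported ends, their analysis uses the fact that a thicker beam deflects less. For clamped ends, they prove that $y\le0$ and leave the comparison of two thicknesses open [10, Section 3, Remark 4]. Since the constraint involves only the maximum norm $\|y\|$, it is natural to ask for the value of

$$K(f)=\sup\big\{\|\tilde y\|/\|y\| \;:\; u\le\tilde u\big\},\tag{1.3}$$

where $\tilde y$ is the deflection for the thickness $\tilde u$. This number measures how badly an admissible design can be spoiled by adding material.

We associate with the load an explicit number $\alpha(f)$ and prove that

$$\alpha(f)\le K(f)\le\frac{1+\sqrt2}{2}\,\alpha(f).\tag{1.4}$$

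For $f=-x^j$, $j\ge0$, we prove that $K(f)=\alpha(f)$. In particular, $K=4/3$ for a uniform load.

It is classical that the compliance $\int fy$ cannot increase when material is added. It is also familiar from sensitivity analysis that a single displacement of a statically indeterminate structure may change in either direction, see Haftka, Gürdal and Kamat [5]. Sign-preserving theorems, such as those of Laurençot and Walker [7], compare different loads for one operator. We know of no earlier bound for (1.3).

The effect resembles Braess' paradox [2]. Mechanical versions of that paradox occur in the networks of strings and springs of Cohen and Horowitz [3] and in the nonlinear bending of curved sheets [11]. Our model is linear, and the resemblance extends to the constants. The number $4/3$ is the price of anarchy of Roughgarden and Tardos [9] for affine travel times, and $\alpha(f)$ is Roughgarden's anarchy value [8] for a family of functions built from $f$. We write it in the form used by Correa, Schulz and Stier-Moses [4].

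In Section 2 the comparison of two beams is reduced to an inequality at three points. Sections 3 and 4 treat arbitrary loads and power loads, and Section 5 contains examples. We have not been able to decide whether $K(f)=\alpha(f)$ for every load.

## 2 The Bending Moments

Put $p=-f$. For $s\in[0,1]$ and $s\pm L\in[0,1]$, $L \ge 0$, let

$$B_s^\pm(L)=\int_0^L(L-\tau)\,p(s\pm\tau)\,d\tau .$$

**Definition 2.1** We denote by $\beta(f)\in[0,1]$ the least number $\beta$ such that each of the functions $B=B_s^\pm$ satisfies

$$\lambda B(L)-B(\lambda L)\le\beta B(L)\quad\text{for all } L \text{ and all }\lambda\in[0,1].\tag{2.1}$$

We set $\alpha(f)=1/(1-\beta(f))\in[1,+\infty]$.

If a piece of length $L$ is cut out of the beam together with its load, then the left side of (2.1) is its bending moment when simply supported, and $B(L)$ is its root moment as a cantilever. The number $\beta(f)$ is the parameter of [4] for the "travel times" $B(L)/L$.

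We now fix $u\le\tilde u$ and introduce the measures

$$d\nu=\frac{dt}{b\tilde u^3}\le d\mu=\frac{dt}{bu^3}.$$

The bending moment $g=bu^3y''$ solves $g''=-p$. By (1.2), it is orthogonal in $L^2(\mu)$ to the affine functions, and this determines $g$ and $y$. The moment $\tilde g$ of the thicker beam differs from $g$ by an affine function.

A continuous concave function $\not\equiv0$ with such an orthogonality property has exactly two roots, both in $]0,1[$, and is positive precisely between them (cf. [10, Theorem 3.1]). Indeed, it is positive on a nonempty interval. If that interval reached $0$ or $1$, its product with some affine function would be nonnegative and not identically zero. Let $\xi_1<\xi_2$ be the roots of $g$.

Fix $x\in\,]0,1[$. As in the classical unit load method, let $m$ solve $m''=-\delta_x$ and be orthogonal in $L^2(\nu)$ to the affine functions. It has two roots $\zeta_1<\zeta_2$ and two slopes $m_1$, $-m_2$, where $m_1,m_2>0$ and $m_1+m_2=1$. Integration by parts gives

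$$-\tilde y(x)=\int m\tilde g\,d\nu=\int mg\,d\nu.\tag{2.2}$$

The next lemma is a variant of the Karlin–Novikoff criterion [6]. Square brackets denote divided differences.

**Lemma 2.2** Let $\Psi m\in L^1(\nu)$, and let $\Psi[a,c]\ge\Psi[c,d]$ whenever $a<\zeta_1<c<\zeta_2<d$. Then $\int\Psi m\,d\nu\ge0$.

*Proof.* Restrict $|m|\nu$ to the three intervals bounded by $0,\zeta_1,\zeta_2,1$. Let $w_1,w_2,w_3$ be the masses of the restrictions and $\bar a,\bar c,\bar d$ their barycenters. Orthogonality gives $w_2=w_1+w_3$ and $w_2\bar c=w_1\bar a+w_3\bar d$. Hence $(w_1,w_2,w_3)$ is a positive multiple of $(\bar d-\bar c,\ \bar d-\bar a,\ \bar c-\bar a)$. It remains to integrate

$$(d-a)\Psi(c)\ge(d-c)\Psi(a)+(c-a)\Psi(d)$$

against the product of the three normalized restrictions. □

The choice $\Psi=g$ recovers $\tilde y\le0$. Next, for $n_1\ge m_1$ and $n_2\ge m_2$, put

$$n(t)=\min\{n_1(t-\xi_1),\ n_2(\xi_2-t)\},$$

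and let $x'$ be the maximum point of $n$. Since $ng\ge0$,

$$\int ng\,d\nu\le\int ng\,d\mu=-(n_1+n_2)\,y(x').\tag{2.3}$$

For $0\le a<c<d\le1$ we write $A=c-a$, $D=d-c$. For $0<h<\min\{m_1A,m_2D\}$ we define

$$J=g[a,c]-g[c,d]=\frac{B_c^-(A)}A+\frac{B_c^+(D)}D,\tag{2.4}$$

$$R=\frac{(ng)(a)}{A(m_1A-h)}+\Big(\frac1A+\frac1D\Big)\frac{(ng)(c)}h+\frac{(ng)(d)}{D(m_2D-h)}.$$

We also set

$$k=c-\xi_1,\qquad l=\xi_2-c,\qquad\kappa=k/A,\qquad\lambda=l/D.$$

Since $g(c\pm L)=g(c)\pm Lg'(c)-B_c^\pm(L)$, inequality (2.1) yields, for $\beta\ge\beta(f)$,

$$\begin{aligned}\beta B_c^-(A)&\ge\kappa|g(a)|-(1-\kappa)g(c)&&\text{if }0\le\kappa\le1,\\ \beta B_c^+(D)&\ge\lambda|g(d)|-(1-\lambda)g(c)&&\text{if }0\le\lambda\le1.\end{aligned}\tag{2.5}$$

**Proposition 2.3** Let $\beta(f)\le\beta<1$. Assume that

$$(1-\beta)J\le R\tag{2.6}$$

for all $a\le\xi_1<c<\xi_2\le d$ and all $h$ as above. Then $(1-\beta)|\tilde y(x)|\le(n_1+n_2)\|y\|$.

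*Proof.* We first extend (2.6) to all triples. If $d<\xi_2$, replacing $d$ by $\xi_2$ does not decrease $J$, by concavity, and does not increase $R$. The same applies to replacing $a>\xi_1$ by $\xi_1$. So let $a\le\xi_1$ and $d\ge\xi_2$.

If $c\le\xi_1$, then $g(c)\le0$, and (2.4), (2.5) give $\beta J\ge\lambda|g(d)|/D$. Moreover, $|n(a)|\ge m_1A$ and $|n(d)|\ge m_2(1-\lambda)D$. Therefore

$$(1-\beta)J\le\frac{|g(a)|}A+(1-\lambda)\frac{|g(d)|}D\le R.$$

The case $c\ge\xi_2$ is symmetric.

Now let $a<\zeta_1<c<\zeta_2<d$ and take $h=m(c)$. Then $0<|m(a)|\le m_1A-h$ and $0<|m(d)|\le m_2D-h$. Hence $\Psi=ng/m-(1-\beta)g$ satisfies

$$\Psi[a,c]-\Psi[c,d]\ge R-(1-\beta)J\ge0.$$

Lemma 2.2, (2.2) and (2.3) finish the proof. □

All hypotheses made below are invariant under $t\mapsto1-t$. In verifying (2.6) we may therefore suppose that $c\le x'$, that is, $n_1k\le n_2l$. We then have $\kappa,\lambda\in\,]0,1]$ and

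$$J=P_a+P_c+P_d,\qquad R=\frac{n_1(1-\kappa)}{m_1-h/A}P_a+\frac{n_1k}hP_c+\frac{n_2(1-\lambda)}{m_2-h/D}P_d,\tag{2.7}$$

where $P_a=|g(a)|/A$, $P_c=g(c)(1/A+1/D)$ and $P_d=|g(d)|/D$.

## 3 Arbitrary Loads

**Theorem 3.1** The inequalities (1.4) hold for every $f\in L^1(0,1)$ with $f\le0$, $f\not\equiv0$. The lower bound remains valid if only positive step functions $u,\tilde u$ are allowed in (1.3).

*Proof.* (a) *The upper bound.* Let $\beta=\beta(f)<1$, and choose

$$n_1=\frac{m_1+\sqrt{m_1}}2,\qquad n_2=\frac{m_2+\sqrt{m_2}}2.$$

Then $n_1+n_2\le(1+\sqrt2)/2$, so it suffices to verify (2.6). By (2.4) and (2.5),

$$\beta J\ge S:=\kappa P_a+\lambda P_d-g(c)\Big(\frac{1-\kappa}A+\frac{1-\lambda}D\Big).$$

By (2.7), the expression $R-J+S$ is nondecreasing in $P_a$ and in $P_d$. The concavity of $g$ gives

$$P_a\ge(1-\kappa)g(c)/k,\qquad P_d\ge(1-\lambda)g(c)/l.$$

It is thus enough to prove $R-J+S\ge0$ with these two values substituted. For them, $S=0$ and $J=g(c)(1/k+1/l)$. Using $n_2\ge n_1k/l$ and the Cauchy–Schwarz inequality, we obtain

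$$\frac{kR}{g(c)}\ge n_1\Big[\frac{(1-\kappa)^2}{m_1-h/A}+\frac{\kappa^2}{h/A}\Big]+n_1\frac{k^2}{l^2}\Big[\frac{(1-\lambda)^2}{m_2-h/D}+\frac{\lambda^2}{h/D}\Big]\ge\frac{n_1}{m_1}+\frac{n_1}{m_2}\frac{k^2}{l^2}.$$

The product of $n_1/m_1-1$ and $n_1/m_2$ equals $1/4$. Hence the right side is at least $1+k/l$, and $R\ge J$.

(b) *The lower bound.* We may assume that $K=K(f)<\infty$. Let $\nu$ be any finite measure on $[0,1]$ that is not concentrated at one point. Denote by $g_\nu$ the solution of $g''=f$ that is orthogonal in $L^2(\nu)$ to the affine functions, and put

$$y_\nu(t)=\int(t-\tau)_+\,g_\nu(\tau)\,d\nu(\tau).$$

Under weak convergence of such measures the Gram matrices converge, so $g_\nu$ and $y_\nu$ converge uniformly. Finitely supported measures $\nu\le\mu$ are weak limits of ordered positive step densities. Consequently, they satisfy $\|y_\nu\|\le K\|y_\mu\|$.

Take $0<a<c<\xi<d<1$, with $\xi=c+\lambda D$. Let $g$ solve $g''=f$, $g(c)=g(\xi)=0$, so that $g(a),g(d)\le0$. For $\varepsilon,T>0$, set

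$$\nu=\frac{\delta_a}{A(|g(a)|+\varepsilon)}+T\delta_c+\frac{\delta_d}{(d-\xi)(|g(d)|+\varepsilon)},\qquad\mu=\nu+T\delta_\xi.\tag{3.1}$$

By orthogonality, $\int g_\mu^2\,d\mu\le\int g^2\,d\mu$, and the right side does not depend on $T$. Thus, as $T\to\infty$, the affine function $g_\mu-g$ tends to zero at $c$ and $\xi$, hence uniformly. The function $y_\mu$ is piecewise linear, vanishes outside $]a,d[$, and has the nodal values

$$y_\mu(c)=\frac{g_\mu(a)}{|g(a)|+\varepsilon},\qquad y_\mu(\xi)=\frac{g_\mu(d)}{|g(d)|+\varepsilon}.$$

Hence $\|y_\mu\|\le1$ for large $T$.

The graph of $y_\nu$ is a triangle over $[a,d]$, of depth $H=-y_\nu(c)$. Its slope jumps $-H/A$, $H(1/A+1/D)$ and $-H/D$ are the atoms of $g_\nu\nu$. Since $J=g_\nu[a,c]-g_\nu[c,d]$, this gives

$$J=H\Big[\frac{|g(a)|+\varepsilon}A+\frac1T\Big(\frac1A+\frac1D\Big)^2+(1-\lambda)\frac{|g(d)|+\varepsilon}D\Big].\tag{3.2}$$

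We also have $J=|g(a)|/A+|g(d)|/D$, and $H\le K$ for large $T$. Letting $T\to\infty$ and then $\varepsilon\to0$, we find that

$$\lambda B_c^+(D)-B_c^+(\lambda D)=\lambda|g(d)|\le(1-1/K)\,DJ.$$

As $a\to c$, $DJ$ tends to $B_c^+(D)$. By reflection and continuity, (2.1) holds with $\beta=1-1/K$. That is, $\alpha(f)\le K$. □

We call a measure $\pi$ on $[0,1]$ *doubling* if there is a constant $C$ such that $\pi(I)\le C\pi(I')$ for every interval $I\subset[0,1]$ and either half $I'$ of $I$.

**Corollary 3.2** $K(f)$ is finite iff $x(1-x)|f(x)|\,dx$ is doubling.

*Proof.* First, $\beta(f)<1$ iff there is a constant $C_0$ with

$$B(L)\le C_0B(L/2)\quad\text{for all }B=B_s^\pm\text{ and all }L.\tag{3.3}$$

Indeed, iterating (2.1) with $\lambda=(1+\beta)/2$ gives (3.3). Conversely, (3.3) gives $\beta(f)\le\max\{1/2,\,1-1/C_0\}$.

Write $\omega(t)=t(1-t)$ and $d\pi=\omega p\,dt$. Let $I=[s,d]$ have length $L$, and put $\omega_I=\max_I\omega$ and $d'=\min\{d+L,1\}$. Then

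$$\operatorname{dist}(t,\{s,d\})\le L\,\omega(t)/\omega_I\le4(d'-t),\qquad t\in I.\tag{3.4}$$

The first inequality follows from concavity. The second is clear if $d'=d+L$. Otherwise it follows from $\omega(t)\le d(1-t)$ and $\omega_I\ge dL/4$.

Suppose that $\pi$ is doubling, and let $I_0$ be the first quarter of $I$. On $I\setminus I_0$, (3.4) gives $d-t\le3L\omega(t)/\omega_I$. Hence

$$B_s^+(L)\le L\int_{I_0}p+\frac{3L}{\omega_I}\pi(I)\le(1+3C^2)L\int_{I_0}p\le4(1+3C^2)B_s^+(L/2).$$

The argument for $B_s^-$ is the same, so (3.3) holds.

Conversely, assume (3.3), and let $e$ be the midpoint of a half $I'$ of $I$. We have $d'-e\le2L$, and $\omega\ge\omega_I/8$ on $[e,e+L/8]\subset I'$. Therefore

$$\pi([e,d])\le\frac{4\omega_I}LB_e^+(d'-e)\le\frac{4\omega_I}LC_0^4B_e^+(L/8)\le4C_0^4\,\pi(I').$$

By reflection, the same bound holds for $\pi([s,e])$. □

## 4 Uniform and Power Loads

For real $j\ge0$ let

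$$\beta_j=\max_{0\le t\le1}t(1-t^{j+1})=(j+1)(j+2)^{-(j+2)/(j+1)}.$$

**Theorem 4.1** Assume that $|f|$ is monotone and that $|f|^{1/j}$ is concave; for $j=0$, assume that $f$ is constant. Then

$$K(f)\le\frac1{1-\beta_j}.$$

Equality holds for $f=-x^j$.

*Proof.* Write $i=j+1$ and $\beta=\beta_j$. Taking $t=\sqrt i/(\sqrt i+1)$ and using Bernoulli's inequality, we get

$$\beta\ge\frac i{(\sqrt i+1)^2}\ge\frac14 .\tag{4.1}$$

The definition of $\beta$ also gives

$$(t-\beta)(t^{-i}-1)\le\beta,\qquad0<t\le1.\tag{4.2}$$

By hypothesis, $p>0$ in $]0,1[$ and

$$p((1-\tau)s+\tau t)\ge\tau^jp(t),\qquad s,t,\tau\in[0,1].\tag{4.3}$$

Hence $B(\lambda L)\ge\lambda^{j+2}B(L)$, with equality for $p=x^j$ and $B=B_0^+$. Thus $\beta(f)\le\beta$, with equality for $f=-x^j$. By Theorem 3.1 and Proposition 2.3, it remains to verify (2.6) for $n_1=m_1$, $n_2=m_2$.

*Step 1: reformulation.* Put $\langle t_1,t_2,t_3\rangle=-g[t_1,t_2,t_3]$. By the Hermite–Genocchi formula [1], this is the integral of $p(w_1t_1+w_2t_2+w_3t_3)$ over the simplex of weights. Thus (4.3) implies

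$$\langle t_1,t_2,(1-\tau)s+\tau t_3\rangle\ge\tau^j\langle t_1,t_2,t_3\rangle.\tag{4.4}$$

We shall also use the identity

$$(t_3-t_1)\langle t_1,t_3,t\rangle=(t_2-t_1)\langle t_1,t_2,t\rangle+(t_3-t_2)\langle t_2,t_3,t\rangle.\tag{4.5}$$

Let $\bar\kappa=1-\kappa$ and

$$X=(A+l)\langle a,\xi_1,\xi_2\rangle,\quad Z=\lambda(A+D)\langle\xi_1,c,\xi_2\rangle,\quad W=(1-\lambda)(D+k)\langle\xi_1,\xi_2,d\rangle.$$

Since $g(t)=(t-\xi_1)(\xi_2-t)\langle\xi_1,\xi_2,t\rangle$, we have $P_a=\bar\kappa X$, $P_c=\kappa Z$ and $P_d=W$. From (2.7) and the Cauchy–Schwarz inequality,

$$R\ge m_1\Big[\frac{\bar\kappa^2X}{m_1-h/A}+\frac{\kappa^2Z}{h/A}\Big]+(1-\lambda)W\ge\big(\bar\kappa\sqrt X+\kappa\sqrt Z\big)^2+(1-\lambda)W.$$

The last expression is $J-Q$, with $Q$ as follows. So it suffices to prove that

$$Q:=\kappa\bar\kappa\big(\sqrt X-\sqrt Z\big)^2+\lambda W\le\beta J,\qquad J=\bar\kappa X+\kappa Z+W.\tag{4.6}$$

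*Step 2: relations between $X$, $Z$ and $W$.* By (4.5) and (4.4),

$$\lambda\langle\xi_1,c,\xi_2\rangle+(1-\lambda)\langle\xi_1,\xi_2,d\rangle=\langle\xi_1,c,d\rangle\le\lambda^{-j}\langle\xi_1,c,\xi_2\rangle.\tag{4.7}$$

Together with (4.2), this yields

$$W\le(\lambda^{-i}-1)Z,\qquad(\lambda-\beta)W\le\beta Z.\tag{4.8}$$

This proves (4.6) for $\kappa=1$. Let $\kappa<1$, and put $G(\kappa)=(\kappa^{-j}-\kappa)/\bar\kappa$. The argument of (4.7), applied to the points $a,\xi_1,c$, gives $\langle a,\xi_1,\xi_2\rangle\le G(\kappa)\langle\xi_1,c,\xi_2\rangle$. Since $\kappa(A+D)\le D+k$, the equality in (4.7) and (4.4) give

$$\kappa Z+W\ge\kappa(A+D)\langle\xi_1,c,d\rangle\ge\kappa^i(A+D)\langle a,c,d\rangle=\kappa^iJ.$$

We conclude that

$$\lambda X\le G(\kappa)Z,\qquad\kappa X\le G(\kappa)(\kappa Z+W).\tag{4.9}$$

Now let $\delta=D/(A+D)$. By (4.5), $W\le(1-\lambda)(A+D)\langle a,\xi_2,d\rangle$. Using (4.5) again, and then (4.4) with $s=a$, we get

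$$J-W\ge\lambda(A+D)\langle a,c,\xi_2\rangle\ge\lambda(1-\delta+\delta\lambda)^jJ.$$

In the same way, $X-\delta Z=A\langle a,c,\xi_1\rangle\ge(1-\delta)^iX$. Since $1-\delta+\delta\lambda\ge\lambda^\delta$ and $1-(1-\delta)^i\le\min\{1,i\delta\}$, it follows that

$$E:=1-W/J\ge\lambda^{1+j\delta},\qquad Z\le\min\{i,1/\delta\}\,X.\tag{4.10}$$

*Step 3: the case $Z>X$.* By (4.10), this requires $j>0$. Put

$$q=\frac ZX,\qquad\theta=\frac{\sqrt q-1}{\sqrt q+1},\qquad\gamma=\frac{j(q-1)}{q+j}.$$

From $\delta\le1/q$ we get $E^{1+\gamma}\ge\lambda^i$. From $q\le i$ and (4.1) we get

$$\theta\le\frac{j\beta}i<\beta,\qquad\gamma\beta\ge\frac{j\beta}{2i}(q-1)\ge\frac{2\theta^2}{(1-\theta)^2}.$$

The Cauchy–Schwarz inequality gives $\kappa\bar\kappa(\sqrt X+\sqrt Z)^2\le\bar\kappa X+\kappa Z$. Therefore $Q/J\le\theta^2E+\lambda(1-E)$.

Suppose that the right side exceeds $\beta$. Then $\lambda>\beta>\theta$ and $\lambda(1-E)>\beta(1-\theta)$. Since $\beta\ge\lambda(1-\lambda^i)\ge\lambda(1-E^{1+\gamma})$, we also have $\theta^2>\lambda(1-E^\gamma)$. Using $E^{-\gamma}\ge1+\gamma(1-E)$, we arrive at the contradiction

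$$\frac1{\theta^2}<\frac1\lambda+\frac1{\gamma\lambda(1-E)}<\frac1\theta+\frac{1-\theta}{2\theta^2}<\frac1{\theta^2}.$$

*Step 4: the case $X\ge Z$.* If $\kappa\le\beta$, the first term of $Q$ is at most $\beta\bar\kappa(X-Z)$, and (4.6) follows from (4.8).

Let $\kappa>\beta$, and write $\rho=\sqrt\beta\ge1/2$ and $v=\sqrt\lambda$. The function $G$ is nonincreasing, because $\kappa^{-j}$ is convex. By (4.2), we may therefore replace $G(\kappa)$ in (4.9) by

$$\bar G=\frac{\beta\kappa}{\bar\kappa(\kappa-\beta)}\quad\text{if }\kappa\le\rho,\qquad\bar G=\frac{\rho^2}{(1-\rho)^2}\quad\text{if }\kappa\ge\rho.$$

Note that $\kappa-\beta\le\kappa\bar\kappa$ when $\kappa\le\rho$.

(i) *Let $\lambda\le\beta$.* By homogeneity we may take $X=\bar G$. Then (4.9) says that $Z\ge\lambda$ and $\kappa Z+W\ge\kappa$. Since

$$\lambda W-\beta(\kappa Z+W)=(\lambda-\beta)(\kappa Z+W)-\lambda\kappa Z,$$

we obtain

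$$\frac{Q-\beta J}\kappa\le\Big[\bar\kappa\bar G\Big(1-\frac\beta\kappa\Big)-\beta\Big]-2v\bar\kappa\sqrt{\bar G}+v^2(1+\bar\kappa-v^2).\tag{4.11}$$

If $\kappa\le\rho$, the bracket vanishes and $\bar\kappa\sqrt{\bar G}\ge\rho\ge v$. So the right side is nonpositive.

If $\kappa\ge\rho$, write $\bar\kappa=\tau(1-\rho)$ with $\tau\in[0,1]$. The bracket then equals $-\rho^2(1-\tau)^2/\kappa$. Since $v\le\rho$ and $\bar\kappa\le\tau/2\le\tau^2+1/16$, the right side of (4.11) is at most

$$v^2\Big[\frac1{16}-v^2-\Big(\frac\rho v-1\Big)(1+\tau^2)\Big].$$

This is nonpositive, because either $v\ge1/4$ or $\rho/v\ge2$.

(ii) *Let $\lambda>\beta$.* Put $\sigma=\sqrt{X/Z}\ge1$ and $\Sigma=\beta-(\lambda-\beta)W/Z$. By (4.8), $\Sigma\ge0$. We have

$$\frac{Q-\beta J}Z=\bar\kappa(\sigma-1)\big[(\kappa-\beta)\sigma-\kappa-\beta\big]-\Sigma\le\frac14\big((1-\beta)\sigma-1-\beta\big)_+^2-\Sigma.\tag{4.12}$$

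The inequality holds because $\bar\kappa(\sigma-1)\ge0$ and the bracket add up to $(1-\beta)\sigma-1-\beta$.

Assume first that $p$ is nondecreasing. Then $\langle a,\xi_1,\xi_2\rangle\le\langle\xi_1,c,\xi_2\rangle$, so $\sigma\le1/v$. Hence

$$(1-\beta)\sigma-1-\beta\le\frac3{4v}-\frac54\le\frac14,$$

and we are done if $v\ge3/5$. For $1/2\le v\le3/5$, we use (4.8) and $\beta\ge v(1-v^i)$ to get

$$\Sigma\ge\lambda^{-i}\big(\beta-v^2(1-v^{2i})\big)\ge v^{-2}\,v(1-v)(1-v-v^2)\ge\frac2{75}>\frac1{64}.$$

So the right side of (4.12) is negative.

Assume finally that $p$ is nonincreasing. If $\kappa\le\rho$, then $\sigma^2\le\bar G/\beta\le\kappa^2/(\kappa-\beta)^2$, and the bracket in (4.12) is negative. If $\kappa\ge\rho$, then $v\sigma\le\rho/(1-\rho)$. Monotonicity gives $W\le(1/\lambda-1)Z$, hence $\lambda\Sigma\ge\beta-\lambda(1-\lambda)$. By (4.12), it is enough to check that

$$\rho(1+\rho)-v(1+\rho^2)\le\sqrt{4\rho^2-1+(1-2v^2)^2}.$$

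Since $v>\rho$, the left side is at most $\rho^2(1-\rho)<0.15$, and it is positive only if $v<5\rho/4$. If $\rho\ge0.51$, the right side exceeds $0.2$. Otherwise we may assume that $v<0.64$, and then the right side exceeds $0.18$.

This proves (4.6) in all cases. □

**Corollary 4.2** For every load, $K(f)\ge4/3$. Equality holds iff $f$ is constant a.e.

*Proof.* For constant $f$, Theorem 4.1 applies with $\beta_0=1/4$. Conversely, let $K(f)\le4/3$. Then $\beta(f)\le1/4$ by Theorem 3.1, and (2.1) with $\lambda=1/2$ gives $B_s^\pm(2L)\le4B_s^\pm(L)$. Away from the end points, the mollifications of $p$ inherit this inequality. For smooth $p$,

$$B_s^\pm(2L)-4B_s^\pm(L)=\pm\tfrac23\,p'(s)L^3+o(L^3).$$

Hence every mollification is constant, and so is $p$. □

## 5 Examples

Multiplying a thickness by $\Gamma$ divides the deflection by $\Gamma^3$. Consequently, the comparison principle

$$\tilde u\ge\Gamma u\ \Longrightarrow\ \|\tilde y\|\le\|y\|$$

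holds for all pairs of thicknesses iff $\Gamma\ge K(f)^{1/3}$. Theorem 4.1 gives the following margins.

Table 5.1. Sharp constants

| Load | $K(f)$ | $K(f)^{1/3}$ |
|---|---|---|
| $f=-1$ | $4/3$ | $1.101$ |
| $f=-x$ | $3\sqrt3/(3\sqrt3-2)\approx1.626$ | $1.176$ |
| $f=-x^2$ | $(1-3\cdot4^{-4/3})^{-1}\approx1.896$ | $1.238$ |

The values of $K$ are the prices of anarchy in [8] for polynomial travel times of degrees 1, 2 and 3.

For the uniform load, the limit of the construction (3.1) is a rigid bar that rests on a spring at one end and is elastically clamped at the other. With a hinge at its midpoint, the spring carries one quarter of the load on the bar. When the hinge is filled with material, the spring carries one third.

**Remarks:** 1) The numerical examples of [10], computed there for simply supported ends, use a uniform load and a load that vanishes on half of the span. For a clamped beam, these give $K=4/3$ and, by Corollary 3.2, $K=+\infty$. The constant is also infinite for the smooth load $f=-e^{-1/x}$.

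2) The pointwise comparison asked about in [10] fails with any constant, even for a uniform load. Multiply the mass at $d$ in (3.1) by a large factor. For large $T$ we still have $|y_\mu(c)|\le1$, while the last term of (3.2) is divided by that factor. Thus $|y_\nu(c)|$ can be made close to $AJ/|g(a)|=(A+D)/(A+\lambda D)$. This is arbitrarily large when $A/D$ and $\lambda$ are small.

3) The construction (3.1) uses thicknesses of unbounded contrast. If positive lower and upper limits on the thickness are prescribed, our upper bounds remain valid, but we do not claim that they are sharp.
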